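# A Short Proof that the Spherical Tree-Sliced Wasserstein Distance Is a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spherical Tree-Sliced Wasserstein (STSW) distance compares two measures on a sphere by splitting their mass among the edges of a random tree and solving an Optimal Transport problem on that tree. Tran et al. (2025a), who introduced it, state that the underlying Radon transform is injective for orthogonally invariant splitting maps, and deduce that STSW is an orthogonally invariant metric. We give a short, self-contained proof of both statements. For any splitting map, the mass of a ball around the root of the tree equals the mass of the corresponding cap on the sphere. One application of Fubini's theorem turns this identity into an inversion formula, without appeal to the injectivity of any other transform. The proof covers all finite signed measures and all Borel splitting maps. In particular, neither injectivity nor the metric property requires orthogonal invariance.

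## 1 Introduction

Probability measures on a hypersphere describe directional data, geophysical events and normalized neural representations. Optimal Transport (OT) compares such measures in a way that respects their geometry (Villani, 2009), but it is expensive to compute. Sliced methods lower the cost by sending the measures to simple spaces on which OT has a closed form.

Tran et al. (2025a) take these spaces to be spherical trees, with a splitting map deciding how much mass goes to each edge. Their main result is that the resulting STSW distance is an orthogonally invariant metric (their Theorem 5.2). Its substance is the injectivity of the associated Radon transform (their Theorem 4.3). This paper gives a simpler proof of both theorems.

**Related work.** The original argument averages the transform over all trees that share one prescribed edge. It studies these averages through three auxiliary results on the action of $\mathrm{O}(d+1)$, and ends by citing the injectivity of a slice transform on the sphere (Quellmalz et al., 2023). One of the auxiliary results needs correction, as Appendix A.4 explains. The nonlinear extension of Tran et al. (2025b, §4.3) keeps the invariance hypothesis and describes it as necessary for injectivity. We know of no earlier proof that dispenses with it. The tree-sliced framework has further extensions (Tran et al., 2026; Pham et al., 2026), whose proofs we have not compared with ours.

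For trees with one edge, the transform is the parallel slice transform of Quellmalz et al. (2024), up to the change of variable $t\mapsto\cos t$. They compute its singular value decomposition using spherical harmonics and prove that it yields a metric. They also use small slices to detect the sign of a continuous function (their Theorem 3.2).

Our two ingredients have precedents. Tran et al. (2025a) already use the fact that the splitting weights sum to one, both to bound the norm of the transform and after their averaging step. Averaging over small balls of equal volume and exchanging the order of integration is a classical device; see Christensen (1970) and Mattila (1995, Chapter 3). Our observation is that summing the weights first, on a single tree, makes this device directly applicable.

**Contribution.** The paper does three things.

1. It inverts the Radon transform on spherical trees by an explicit formula, proved with Fubini's theorem and uniform continuity. No averaging over subfamilies of trees, harmonic analysis or Cramér–Wold theorem is involved.

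2. It removes the assumptions that the splitting map is continuous and invariant, and extends injectivity from integrable functions to finite signed measures.

3. It deduces the metric theorem for all probability measures. The formula only needs the transform on almost every tree, which is exactly what a vanishing STSW distance provides.

**Organization.** Notation is fixed in §2. The inversion formula is stated in §3 and the metric theorem in §4. Appendix A contains all proofs, with the main argument in A.2.

## 2 Preliminaries

This section collects the definitions and the standard facts that we use. Fix integers $d,k\ge 1$.

**Measures on the sphere.** Equip the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$ with the distance $\rho(x,y)=\arccos\langle x,y\rangle$ and the uniform probability measure $u$. For $\varepsilon>0$, the cap

$$B(x,\varepsilon)=\{y\in\mathbb{S}^d:\rho(x,y)\le\varepsilon\}$$

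has measure $v(\varepsilon)=u(B(x,\varepsilon))>0$, which does not depend on $x$.

For a compact metric space $X$, let $\mathcal{M}(X)$ denote the finite signed Borel measures and $\mathcal{P}(X)$ the Borel probability measures. An element of $\mathcal{M}(X)$ is determined by its integrals against continuous functions. We regard $L^1(\mathbb{S}^d)$ as a subspace of $\mathcal{M}(\mathbb{S}^d)$ via $f\mapsto f\,du$.

**Wasserstein distance.** For $P,Q\in\mathcal{P}(X)$, the distance $\mathrm{W}(P,Q)$ is the infimum of $\int d_X(a,b)\,d\gamma(a,b)$ over couplings $\gamma$ of $P$ and $Q$. It is a metric on $\mathcal{P}(X)$, and it equals the supremum of $\int h\,d(P-Q)$ over $1$-Lipschitz functions $h$ (Villani, 2009, Chapter 6). We use the latter formula only to check measurability.

**Spherical trees.** A spherical tree $\mathcal{T}=\mathcal{T}^x_{y_1,\dots,y_k}$ is specified by a root $x=x_{\mathcal T}\in\mathbb{S}^d$ and directions $y_1,\dots,y_k\in\mathbb{S}^d\cap x^\perp$. Its $i$-th edge is a copy of the great semicircle from $x$ to $-x$ through $y_i$. The $k$ copies are glued at $x$ and nowhere else.

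Write $(t,i)$ for the point of the $i$-th edge at distance $t\in[0,\pi]$ from the root. The distance from $(t,i)$ to $(s,j)$ is $|t-s|$ if $i=j$, and $t+s$ otherwise. In these coordinates, every spherical tree is the same compact metric space, which we call $Y$. Its ball of radius $\varepsilon$ around the root is

$$Y_\varepsilon=\{(t,i)\in Y:t\le\varepsilon\}.$$

Let $\mathbb{T}^d_k\subset(\mathbb{S}^d)^{k+1}$ be the space of spherical trees. Under the distribution $\sigma$ on $\mathbb{T}^d_k$, the root $x$ has law $u$. Given $x$, the directions are independent and uniform on $\mathbb{S}^d\cap x^\perp$. An element $g\in\mathrm{O}(d+1)$ acts by $g\mathcal{T}=\mathcal{T}^{gx}_{gy_1,\dots,gy_k}$.

## 3 Spherical Radon Transform on Spherical Trees

We first write the transform in a form that applies to all measures, and then invert it.

### 3.1 The transform of a measure

A *splitting map* is a Borel map $\alpha\colon\mathbb{S}^d\times\mathbb{T}^d_k\to[0,1]^k$ such that $\sum_{i=1}^k\alpha(y,\mathcal{T})_i=1$ for all $y$ and $\mathcal T$. It is *$\mathrm{O}(d+1)$-invariant* if $\alpha(gy,g\mathcal{T})=\alpha(y,\mathcal{T})$ for all $g$, $y$ and $\mathcal{T}$.

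**Definition 3.1** (Spherical Radon transform on spherical trees). For $\eta\in\mathcal{M}(\mathbb{S}^d)$ and $\mathcal{T}\in\mathbb{T}^d_k$, define $\mathcal{R}^\alpha_{\mathcal{T}}\eta\in\mathcal{M}(Y)$ by

$$\mathcal{R}^\alpha_{\mathcal{T}}\eta\,(A)=\sum_{i=1}^k\int_{\mathbb{S}^d}\mathbf{1}_A\bigl(\rho(x_{\mathcal T},y),i\bigr)\,\alpha(y,\mathcal{T})_i\,d\eta(y)\tag{1}$$

for Borel sets $A\subset Y$. Set $\mathcal{R}^\alpha\eta=(\mathcal{R}^\alpha_{\mathcal{T}}\eta)_{\mathcal{T}\in\mathbb{T}^d_k}$.

Each $\mathcal{R}^\alpha_{\mathcal{T}}$ is linear and sends probability measures to probability measures. Appendix A.1 checks that it agrees with the transform of Tran et al. (2025a).

### 3.2 Inversion and injectivity

Splitting changes the edge on which mass lands, but not its distance from the root. The transform therefore records the masses of caps, and these determine the measure.

**Theorem 3.2** (Inversion and injectivity). *Let $\alpha$ be any splitting map. For every $\eta\in\mathcal{M}(\mathbb{S}^d)$ and every continuous $\phi\colon\mathbb{S}^d\to\mathbb{R}$,*

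$$\int_{\mathbb{S}^d}\phi\,d\eta=\lim_{\varepsilon\downarrow0}\frac{1}{v(\varepsilon)}\int_{\mathbb{T}^d_k}\phi(x_{\mathcal{T}})\;\mathcal{R}^\alpha_{\mathcal{T}}\eta\,(Y_\varepsilon)\,d\sigma(\mathcal{T}).\tag{2}$$

*Consequently, if $\mathcal{R}^\alpha_{\mathcal{T}}\eta=0$ for $\sigma$-almost every $\mathcal{T}$, then $\eta=0$. In particular, $\mathcal{R}^\alpha$ is injective on $\mathcal{M}(\mathbb{S}^d)$ and on $L^1(\mathbb{S}^d)$.*

Appendix A.2 gives the proof. Theorem 4.3 of Tran et al. (2025a) is the statement about $L^1(\mathbb{S}^d)$ for continuous, invariant $\alpha$.

## 4 Spherical Tree-Sliced Wasserstein Distance

We now pass from the transform to the distance.

**Definition 4.1** (Tran et al., 2025a). For $\mu,\nu\in\mathcal{P}(\mathbb{S}^d)$, set

$$\mathrm{STSW}(\mu,\nu)=\int_{\mathbb{T}^d_k}\mathrm{W}\bigl(\mathcal{R}^\alpha_{\mathcal{T}}\mu,\mathcal{R}^\alpha_{\mathcal{T}}\nu\bigr)\,d\sigma(\mathcal{T}).\tag{3}$$

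The integrand is bounded and Borel, as checked in Appendix A.1.

**Theorem 4.2.** *For every splitting map $\alpha$, $\mathrm{STSW}$ is a metric on $\mathcal{P}(\mathbb{S}^d)$. If $\alpha$ is $\mathrm{O}(d+1)$-invariant, then*

$$\mathrm{STSW}(g\sharp\mu,g\sharp\nu)=\mathrm{STSW}(\mu,\nu)$$

*for all $g\in\mathrm{O}(d+1)$ and $\mu,\nu\in\mathcal{P}(\mathbb{S}^d)$, where $\sharp$ denotes push-forward.*

Appendix A.3 gives the proof. Theorem 5.2 of Tran et al. (2025a) is the case of continuous, invariant $\alpha$.

*Remark.* Theorem 3.2 and the metric property use only one feature of $\sigma$: the root is uniform. They remain true however the directions are sampled. For the last assertion of Theorem 4.2, the hypothesis on $\alpha$ cannot be dropped (Appendix A.4).

## 5 Conclusion

The Radon transform on spherical trees is injective because it preserves the mass of every ball around the root. This gives an inversion formula and the metric property of STSW for arbitrary splitting maps. Invariance of the splitting map serves only to make the distance invariant. The argument relies on all edges sharing the coordinate $\rho(x,\cdot)$, so it does not apply as it stands to Euclidean tree systems in which each line has its own projection.

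## A Theoretical Proofs

### A.1 Checks on the definitions

**Agreement with the original transform.** For $f\in L^1(\mathbb{S}^d)$ and a tree with root $x$, Tran et al. (2025a) define the transform as the function

$$F(t,i)=\int_{\mathbb{S}^d}f(y)\,\alpha(y,\mathcal{T})_i\,\delta\bigl(t-\rho(x,y)\bigr)\,du(y),$$

up to the normalization of surface measure. The Dirac notation means that $F(\cdot,i)$ is the density of the push-forward of $f\,\alpha(\cdot,\mathcal{T})_i\,du$ under $\rho(x,\cdot)$. This density exists by the Radon–Nikodym theorem, since the law of $\rho(x,\cdot)$ under $u$ is proportional to $\sin^{d-1}t\,dt$. Thus $F$ is the density of the measure (1) for $\eta=f\,du$, and one vanishes exactly when the other does.

For $\eta=\sum_j w_j\delta_{a_j}$, formula (1) places mass $w_j\,\alpha(a_j,\mathcal{T})_i$ at $(\rho(x,a_j),i)$. This is the rule used in their §5.2.

**The integrand in (3).** It is at most $\operatorname{diam}Y\le2\pi$. Since $C(Y)$ is separable, the $1$-Lipschitz functions on $Y$ contain a uniformly dense sequence $(h_n)$. The integrand therefore equals

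$$\sup_n\ \sum_{i=1}^k\int_{\mathbb{S}^d}h_n\bigl(\rho(x_{\mathcal{T}},y),i\bigr)\,\alpha(y,\mathcal{T})_i\,d(\mu-\nu)(y),$$

which is a countable supremum of Borel functions of $\mathcal{T}$.

### A.2 Proof of Theorem 3.2

*Proof.* Take $A=Y_\varepsilon$ in (1). The indicator no longer depends on $i$, and the weights sum to one, so

$$\mathcal{R}^\alpha_{\mathcal{T}}\eta\,(Y_\varepsilon)=\eta\bigl(B(x_{\mathcal{T}},\varepsilon)\bigr).$$

The root has law $u$ under $\sigma$. Hence the expression under the limit in (2) is

$$\frac1{v(\varepsilon)}\int_{\mathbb{S}^d}\phi(x)\,\eta\bigl(B(x,\varepsilon)\bigr)\,du(x)=\int_{\mathbb{S}^d}\left[\frac1{v(\varepsilon)}\int_{B(y,\varepsilon)}\phi\,du\right]d\eta(y),$$

where the equality is Fubini's theorem for the bounded function $\phi(x)\mathbf{1}_{\{\rho(x,y)\le\varepsilon\}}$.

The bracket is the average of $\phi$ over $B(y,\varepsilon)$. By uniform continuity, it tends to $\phi(y)$ uniformly in $y$ as $\varepsilon\downarrow0$. Since $\eta$ is finite, (2) follows.

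If $\mathcal{R}^\alpha_{\mathcal{T}}\eta=0$ for almost every $\mathcal{T}$, then (2) gives $\int\phi\,d\eta=0$ for every continuous $\phi$, so $\eta=0$. Injectivity follows by linearity. $\square$

### A.3 Proof of Theorem 4.2

The deduction follows the usual pattern for sliced distances (Nadjahi et al., 2020; Tran et al., 2025a).

*Proof.* **Positive definiteness.** Clearly $\mathrm{STSW}\ge0$ and $\mathrm{STSW}(\mu,\mu)=0$. If $\mathrm{STSW}(\mu,\nu)=0$, the integrand in (3) vanishes almost everywhere. Since $\mathrm W$ is a metric, $\mathcal{R}^\alpha_{\mathcal{T}}(\mu-\nu)=0$ for almost every $\mathcal{T}$. Theorem 3.2 gives $\mu=\nu$.

**Symmetry and triangle inequality.** Both hold for $\mathrm{W}$ on each tree, and both are preserved by integration against $\sigma$.

**$\mathrm{O}(d+1)$-invariance.** Suppose that $\alpha$ is invariant, and let $g\in\mathrm{O}(d+1)$. Since $\rho(gx,gy)=\rho(x,y)$ and $\alpha(gy,g\mathcal{T})=\alpha(y,\mathcal{T})$, formula (1) gives

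$$\mathcal{R}^\alpha_{g\mathcal{T}}(g\sharp\mu)=\mathcal{R}^\alpha_{\mathcal{T}}\mu\qquad\text{and}\qquad\mathcal{R}^\alpha_{g\mathcal{T}}(g\sharp\nu)=\mathcal{R}^\alpha_{\mathcal{T}}\nu$$

as measures on $Y$. The map $g$ preserves $u$ and carries the uniform measure on $\mathbb{S}^d\cap x^\perp$ to the one on $\mathbb{S}^d\cap(gx)^\perp$. Thus $\mathcal{T}\mapsto g\mathcal{T}$ preserves $\sigma$. Substituting $g\mathcal{T}$ for $\mathcal{T}$ in the integral defining $\mathrm{STSW}(g\sharp\mu,g\sharp\nu)$ yields $\mathrm{STSW}(\mu,\nu)$. $\square$

### A.4 Two remarks on invariance

Neither remark is used in the proofs above.

**A non-invariant splitting map can give a non-invariant metric.** Let $k=2$, fix orthogonal unit vectors $p,q$, and set

$$\alpha(y,\mathcal{T})=\tfrac12\bigl(1+\langle y,p\rangle,\ 1-\langle y,p\rangle\bigr).$$

On a tree with root $x$, the measures $\delta_p$ and $\delta_{-p}$ become point masses at $(t,1)$ and $(\pi-t,2)$, where $t=\rho(x,p)$. Hence $\mathrm{STSW}(\delta_p,\delta_{-p})=\pi$.

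The measures $\delta_q$ and $\delta_{-q}$ are each split evenly between the edges. Transporting along each edge costs $|\pi-2\rho(x,q)|$ in total, which is less than $\pi$ unless $x=\pm q$. Hence $\mathrm{STSW}(\delta_q,\delta_{-q})<\pi$, although a rotation carries the first pair to the second.

**The averaging step in the original proof.** Result 2 in Appendix A.3 of Tran et al. (2025a) concerns the average of $\alpha(z,\mathcal{T})_i$ over trees with a fixed root $x$ and a fixed $i$-th direction $y_i$. It asserts that this average depends on $z$ only through $\rho(x,z)$. The argument uses an orthogonal map that fixes $x$ and $y_i$ and sends $z$ to $z'$. Such a map also requires $\langle z,y_i\rangle=\langle z',y_i\rangle$.

The assertion fails for the softmax splitting map of that paper, for which $\alpha(z,\mathcal{T})_i$ is proportional to $e^{\zeta\rho(z,y_i)}$ when $z\perp x$. Take $d\ge2$, $k=2$ and $\zeta>0$. Whenever $\theta=\rho(y_1,y_2)>0$,

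$$\alpha(y_1,\mathcal{T})_1=\frac1{1+e^{\zeta\theta}}<\frac12<\frac1{1+e^{-\zeta\theta}}=\alpha(-y_1,\mathcal{T})_1.$$

The averages over $y_2$ therefore differ, although $y_1$ and $-y_1$ are both at distance $\pi/2$ from $x$. The statements of their Theorems 4.3 and 5.2 are unaffected, since they are special cases of Theorems 3.2 and 4.2 above.
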